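# A Short Convergence Proof for Projected Federated Averaging

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Projected Federated Averaging (PFA) trains a joint model when clients have different privacy budgets. The server projects the noisy updates of "private" clients onto a subspace computed from the updates of "public" clients. The main theorem of Liu, Lou, Xiong, Liu and Meng asserts that PFA retains the non-convex convergence rate of federated averaging.

We prove this rate from two short lemmas. The theorem as printed is false: its bound omits a privacy-noise term, and its step-size condition allows divergence. We give counterexamples to both. Under a corrected step-size condition, we obtain the printed bound, with its original constants, plus the omitted term. The proof allows the projection to depend on the current round. It also controls the full gradient and covers the variant PFA+.

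## 1 INTRODUCTION

In federated learning with heterogeneous differential privacy, each client perturbs its gradients according to its own budget. PFA [1] uses the less perturbed updates to choose a subspace, and projects the other updates onto it before averaging. The basic theoretical question is whether this projection slows convergence.

In the notation of Section 3, Theorem 3 of [1] states that

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E|P_t\nabla\mathcal L(\bar x_t)|^2\le \frac{2\Delta}{\eta T}+\frac{\eta^2L^2(\tau+1)(K+2)}{K}\Big(\frac{\kappa^2}{B}+\bar\sigma\Big)+\frac{\eta L\kappa^2}{KB}
\tag{1}
$$

whenever

$$
\lambda\eta^2L^2\,[2C_1+\tau(\tau+1)]\,\frac{K+2}{K}+2\lambda\eta L\,\frac{C_1+K}{K^2}\le 1.
\tag{2}
$$

The argument in [1] follows a virtual average through every local step. Much of its length goes into bounding the distance from each local model to that average, separately for the two kinds of client, through nested sums over steps, clients and rounds. It also treats the sampled clients and the projection as independent of the current virtual iterate, which they need not be.

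Our proof measures everything from the model at the start of the round. That model is fixed before the clients are sampled, and the projection is independent of every update to which it is applied. As a result, all errors in a round are controlled by one number, the normalized mean-square size of a local run.

**Contributions.**

1. We give a short, self-contained proof of a corrected form of (1). We cannot prove the printed statement, because it is false. We add $\eta L\bar\sigma/K$ to the bound and replace (2).
2. We bound a larger quantity than the left side of (1), which includes the unprojected gradient. The result holds for any rule that computes the subspace from public updates.
3. We show by explicit examples that both the bound and the step-size condition must change, and that scaling (2) by a constant does not repair it.

**Organization.** Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 states the theorem, Section 5 tests its hypotheses, and Section 6 concludes. Appendix A contains the complete proof.

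## 2 RELATED WORK

### 2.1 Federated Learning

**Step-by-step analyses.** The assumptions and proof scheme of [1] come from Haddadpour and Mahdavi [2], who study local SGD under bounded gradient diversity with independently sampled clients.

**Round-by-round analyses.** Treating a round as one biased gradient step, with drift measured from the server's model, is a standard technique. We take it from Karimireddy et al. [3] and Yang et al. [4]. Wang et al. [5] recently used it under a more general variance condition, with separate estimates for sampling error, drift and dissimilarity. These works have no projection and bound gradients only at communication times.

### 2.2 Heterogeneous Differential Privacy

The closest work is [1], which contains the only convergence argument for PFA that we know. The mixture of full and projected gradient norms that we use already appears in its Lemma 1. Malekmohammadi et al. [6] prove convergence of an alternative method that weights updates by their estimated noise.

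### 2.3 Gradient Projection

Zhou et al. [7] project private gradients onto a subspace learned from public data and bound the projected gradient in the centralized setting. He et al. [8] analyze a federated method whose projections are drawn independently of the data. Our proof invokes no result from any of these papers.

## 3 PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm. The objective is $\mathcal L=\sum_m w_m\mathcal L_m$ on $\mathbb R^p$, where $w$ is a probability vector. Let $\Delta=\mathcal L(\bar x_0)-\inf\mathcal L<\infty$.

### 3.1 Projected Federated Averaging

Each round has $K$ slots. A fixed fraction $\alpha>0$ of them are public and the rest are private. Suppose the round starts at time $t_c$ from $x=\bar x_{t_c}$. Slot $i$ is filled by a client $m_i$, which performs the *run*

$$
y^i_0=x,\qquad y^i_{j+1}=y^i_j-\eta v^i_j\qquad(0\le j<\tau).
$$

Here $v^i_j$ is a mini-batch gradient of $\mathcal L_{m_i}$ at $y^i_j$ plus fresh noise $\mathcal N(0,\sigma_{m_i}^2I)$. As in [1], $\bar\sigma$ is an upper bound on $\sum_m w_m p\sigma_m^2$.

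The server computes an orthogonal projection $P$ from the past and the current public runs. PFA uses the current public updates, and PFA+ uses those of the previous round. Put $A_i=I$ for public slots and $A_i=P$ for private slots. The iterates are

$$
\bar x_{t_c+j}=x-\frac\eta K\sum_{i=1}^K A_iS^i_j,\qquad S^i_j=\sum_{l<j}v^i_l\qquad(0\le j\le\tau).
\tag{3}
$$

The case $j=\tau$ gives the next global model. We write $P_t$ for the projection of the round containing step $t$. This is the recursion analyzed in [1, Eqs. (8)–(9)]. As there, the slots have equal weights and clipping is not modeled.

**Sampling model.** Given the past:

- the $K$ runs, including the identities $m_i$, are independent;
- the laws of the $m_i$ average to $w$;
- the vectors $\mathbb E\nabla\mathcal L_{m_i}(x)$ average to $\nabla\mathcal L(x)$ over the private slots, and hence also over the public slots.

All three properties hold for independent draws from $w$. The last two are the unbiasedness properties used in [1, Eqs. (25) and (30)].

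### 3.2 Assumptions

**Assumption 1 (Smoothness).** Each $\nabla\mathcal L_m$ is $L$-Lipschitz.

This is stated for $\mathcal L$ in [1], but is applied to each $\mathcal L_m$ in its Eq. (24).

**Assumption 2 (Variance).** Given the client $m$ and its run so far, the mini-batch gradient at $y$ has mean $\nabla\mathcal L_m(y)$ and variance at most $C_1|\nabla\mathcal L_m(y)|^2+\kappa^2/B$.

**Assumption 3 (Gradient diversity).** For some $\lambda\ge1$ and all $x$,
$$\sum_m w_m|\nabla\mathcal L_m(x)|^2\le\lambda|\nabla\mathcal L(x)|^2.$$

## 4 CONVERGENCE ANALYSIS

Define

$$
\nu=\frac{\kappa^2}{B}+\bar\sigma,\qquad \Lambda=\frac\lambda\alpha\big(\sqrt\tau+\sqrt{C_1}\big)^2,\qquad \beta=\eta^2L^2\tau+\frac{\eta L}{K}.
$$

**THEOREM 1.** *In the model of Section 3, under Assumptions 1–3, suppose that*

$$
\eta L\Big(\sqrt{\tau\Lambda}+\frac\Lambda K\Big)\le\frac1{1300}.
\tag{4}
$$

*Then for every $T\ge1$,*

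$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\Big[\alpha|\nabla\mathcal L(\bar x_t)|^2+(1-\alpha)|P_t\nabla\mathcal L(\bar x_t)|^2\Big]\le\frac{3\Delta}{2\eta T}+\beta\nu.
\tag{5}
$$

*In particular, (1) holds once $\eta L\bar\sigma/K$ is added to its right side.*

The proof is in Appendix A.

**Remark 1.** The choice $\eta=L^{-1}\sqrt{K/T}$ satisfies (4) for large $T$, and the right side of (5) becomes

$$
\frac{\frac32L\Delta+\nu}{\sqrt{KT}}+\frac{K\tau\nu}{T}.
$$

This is the FedAvg rate claimed in [1]. The full gradient satisfies the same bound divided by $\alpha$.

**Remark 2.** If Assumption 2 is read as already including the privacy noise, the proof works with $\nu=\kappa^2/B$. Then (1) holds verbatim under (4).

**Remark 3.** The small constant in (4) serves to keep the coefficients of (1). With $1/25$ in its place, the same proof gives the bound $4\Delta/(\eta T)+20\beta\nu$ (Appendix A.4).

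## 5 EVALUATION OF THE HYPOTHESES

In every example, $\mathcal L(x)=|x|^2/2$ on $\mathbb R^2$, $\kappa=0$, and there is one public slot. As in Algorithm 3 of [1] with $k=1$, $P$ projects onto the line spanned by the public update. In the first three examples every $\mathcal L_m$ equals $\mathcal L$, so $L=\lambda=1$.

### 5.1 The Effect of Privacy Noise

Take $K=2$, $\tau=1$ and exact gradients. Let the private noise level be $1$ and the public one lie in $(0,1]$, so that $\bar\sigma\le2$. The step is $x^+=x-\eta u$, where

$$u=\tfrac12(x+n_1)+\tfrac12P(x+n_2)$$

and $n_1,n_2$ are the two noises. Since $n_2$ is independent of $(x,n_1,P)$, we have $\mathbb E\langle x,u\rangle\le\mathbb E|x|^2$ and $\mathbb E|u|^2\ge\frac14\mathbb E|Pn_2|^2=\frac14$. Therefore

$$
\mathbb E|x^+|^2\ge(1-2\eta)\,\mathbb E|x|^2+\eta^2/4,
$$

and $\liminf_t\mathbb E|\bar x_t|^2\ge\eta/8$ for $\eta<1/2$.

Given $x$, the components of $x+n_1$ along and across $x$ are independent, and the first is stochastically larger in absolute value. Hence $\mathbb E|Px|^2\ge\frac12\mathbb E|x|^2$.

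As $T\to\infty$, the left side of (1) has lower limit at least $\eta/16$, while the right side tends to at most $8\eta^2$. So (1) fails for every $\eta<1/128$, although (2) holds. A privacy term of first order in $\eta$ is necessary.

### 5.2 The Effect of Local Steps

Remove the privacy noise, and let the sample losses be $(1\pm\tau)|x|^2/2$ with fair signs and $B=1$. Then $C_1=\tau^2$. Take $K=\tau$, $\bar x_0\ne0$ and $\eta=c/\tau$ for any fixed $0<c\le1/2$. The left side of (2) tends to $3c^2$ as $\tau\to\infty$.

All updates lie on the line through $\bar x_0$, so $P$ does not change them. (If the public update vanishes, keep this line.) Each run multiplies $x$ by an independent factor with second moment $((1-\eta)^2+c^2)^\tau$. A round therefore multiplies $\mathbb E|x|^2$ by at least

$$((1-\eta)^2+c^2)^\tau/\tau,$$

which exceeds $1$ for large $\tau$. The left side of (1) then diverges as $T\to\infty$, while its right side tends to zero. Since $c$ is arbitrary, no absolute constant repairs (2).

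### 5.3 The Effect of the Public Fraction

Take $\tau=1$, $\bar x_0\neq0$ and no privacy noise. Let slot $i$ use the gradient estimate $v^i=x+\xi_i\sqrt K Jx$, where $J$ is rotation by a right angle and the $\xi_i$ are independent fair signs. This estimate has the mean and variance required by Assumption 2, with $C_1=K$. The step is

$$
x^+=x-\frac{\eta Z}{K+1}v^1,\qquad Z=2+\sum_{i\ge2}\xi_1\xi_i.
$$

Since $\mathbb EZ=2$ and $\mathbb EZ^2=K+3$,

$$
\mathbb E|x^+|^2=\Big(1-\frac{4\eta-(K+3)\eta^2}{K+1}\Big)\mathbb E|x|^2.
$$

Thus for $\eta=4/(K+3)$ we have $\mathbb E|P_t\bar x_t|^2=|\bar x_0|^2/(K+1)$ at all times. For large $K$, this step size would satisfy (4) if $\alpha$ were deleted from $\Lambda$. So $\alpha$ cannot be deleted.

### 5.4 The Effect of Biased Sampling

Take $\tau=1$, no privacy noise, and two equally weighted clients that always participate. The public client has sample losses $-|x|^2/2\pm\sqrt2x_1x_2$. The private client has loss $3|x|^2/2$. Assumptions 1–3 hold with $L=3$, $C_1=2$ and $\lambda=5$.

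At $x=(1,0)$, the public gradient is $(-1,\pm\sqrt2)$ and the projected private gradient is its negative. The model never moves, whatever the step size, and $|P\nabla\mathcal L(x)|^2=1/3$. So the unbiasedness used in [1, Eq. (30)] cannot be dropped.

## 6 CONCLUSION

After two corrections, the convergence theorem for PFA follows from one bound on local runs and one orthogonality argument at the server. We do not claim that every term of (4), or its constant, is optimal. Clipping and client groups with systematically different data lie outside both this analysis and that of [1].

## REFERENCES

[1] J. Liu, J. Lou, L. Xiong, J. Liu, and X. Meng. Projected federated averaging with heterogeneous differential privacy. *PVLDB*, 15(4):828–840, 2022. Equation numbers refer to the version with supplementary material.

[2] F. Haddadpour and M. Mahdavi. On the convergence of local descent methods in federated learning. arXiv:1910.14425, 2019.

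[3] S. P. Karimireddy, S. Kale, M. Mohri, S. J. Reddi, S. U. Stich, and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. In *ICML*, 2020.

[4] H. Yang, M. Fang, and J. Liu. Achieving linear speedup with partial worker participation in non-IID federated learning. In *ICLR*, 2021.

[5] Z. Wang, K. Huang, K. H. Johansson, and S. Pu. On federated averaging with partial participation under a general variance condition. arXiv:2611.14239, 2026.

[6] S. Malekmohammadi, Y. Yu, and Y. Cao. Noise-aware algorithm for heterogeneous differentially private federated learning. In *ICML*, 2024.

[7] Y. Zhou, Z. S. Wu, and A. Banerjee. Bypassing the ambient dimension: Private SGD with gradient subspace identification. In *ICLR*, 2021.

[8] Y. He, Z. Huang, J. Geng, and K. Yuan. FedSLoP: Memory-efficient federated learning with low-rank gradient projection. arXiv:2604.24012, 2026.

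## A PROOF OF THE CONVERGENCE THEOREM

### A.1 Notation

Fix a round starting at $x$, and take all expectations conditionally on the past. For a family $z=(z^i)_{i\le K}$ of random vectors, define the Hilbert norm

$$\|z\|^2=\frac1K\sum_i\mathbb E|z^i|^2.$$

Put

$$
g=\nabla\mathcal L(x),\qquad X_j=x-\bar x_{t_c+j},\qquad H=\frac1K\sum_iA_i=\alpha I+(1-\alpha)P.
$$

Note that $\alpha I\preceq H\preceq I$. We measure the gradient and the local runs by

$$
G=\big(\mathbb E\langle g,Hg\rangle\big)^{1/2}=\|(A_ig)_i\|,\qquad W=\max_{1\le j\le\tau}\frac{\|S_j\|}{\sqrt j}.
$$

The number $W$ is finite by Assumptions 1 and 2. It determines a drift scale $d$, a fluctuation scale $n$, and their combination $R$:

$$
d=\eta L\sqrt\tau\,W,\qquad n=\sqrt{\eta L/K}\,W,\qquad R=\sqrt{d^2+n^2}=\sqrt\beta\,W.
$$

Finally, let $\omega>0$ be the square root of the left side of (4), and set

$$
\theta=\eta L\tau,\qquad s=\sqrt{\beta\nu},\qquad r=\omega(G+R).
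$$

Since $\Lambda\ge\tau$ and $\omega\le1$,

$$
\theta\le\omega^2,\qquad \beta\Lambda=\big(\eta L\sqrt{\tau\Lambda}\big)^2+\eta L\Lambda/K\le\omega^2.
\tag{6}
$$

### A.2 Main Proof for Theorem 1

Lemmas 1 and 2 below give, for $0\le j\le\tau$,

$$
R\le s+r,\qquad \mathbb E\langle g,X_\tau\rangle\ge\eta\tau\big(G^2-\tfrac23Gd\big),\qquad L^2\,\mathbb E|X_j|^2\le\theta(n+r)^2.
$$

Smoothness gives $\mathcal L(x-X)\le\mathcal L(x)-\langle g,X\rangle+\frac L2|X|^2$. Hence

$$
D:=\frac{\mathcal L(x)-\mathbb E\mathcal L(\bar x_{t_c+\tau})}{\eta\tau}\ \ge\ G^2-\tfrac23Gd-\tfrac12(n+r)^2.
\tag{7}
$$

It also gives $|\nabla\mathcal L(\bar x_{t_c+j})-g|\le L|X_j|$. By the triangle inequality, (6) and $\omega n\le r$,

$$
Q_j:=\big(\mathbb E|H^{1/2}\nabla\mathcal L(\bar x_{t_c+j})|^2\big)^{1/2}\ \le\ G+\omega(n+r)\ \le\ G+\tfrac32r.
\tag{8}
$$

The inequality $R\le s+r$ implies $s^2\ge R^2-2Rr$. Combining this with (7) and (8),

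$$
Q_j^2-\tfrac32D-s^2\le\Big(-\tfrac12G^2+Gd-d^2-\tfrac14n^2\Big)+r\Big(3G+\tfrac32n+2R+3r\Big).
$$

Since $Gd\le\frac13G^2+\frac34d^2$, the first term is at most

$$-\tfrac16G^2-\tfrac14R^2\le-\tfrac1{10}(G+R)^2.$$

Since $n\le R$ and $\omega\le1/36$, the second term is at most

$$\omega\big(\tfrac72+3\omega\big)(G+R)^2\le\tfrac1{10}(G+R)^2.$$

Thus $Q_j^2\le\frac32D+\beta\nu$, and

$$
\sum_{j<\tau}Q_j^2\le\frac3{2\eta}\big(\mathcal L(x)-\mathbb E\mathcal L(\bar x_{t_c+\tau})\big)+\tau\beta\nu.
$$

If the last round is incomplete, apply this with its length in place of $\tau$, which only decreases $\omega$ and $\beta$. Take full expectations and sum over rounds. The objective values telescope, and dividing by $T$ gives (5).

The final assertion of the theorem follows from $|P_t\nabla\mathcal L|\le|\nabla\mathcal L|$ and a term-by-term comparison with (1). ∎

### A.3 Lemmas

Write

$$v^i_l=a^i+u^i_l+e^i_l,$$

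where $a^i=\nabla\mathcal L_{m_i}(x)$, $u^i_l=\nabla\mathcal L_{m_i}(y^i_l)-a^i$, and $e^i_l$ is the sum of the mini-batch error and the privacy noise. Since $|y^i_l-x|\le\eta|S^i_l|$, smoothness gives

$$
\|u_l\|\le\eta L\|S_l\|\le d\sqrt{l/\tau}.
\tag{9}
$$

**LEMMA 1 (Local runs).** $R\le s+r$.

*Proof.* Assumption 3 gives $\|a\|\le\sqrt\lambda\,|g|\le\sqrt{\lambda/\alpha}\,G$. With (9), this yields

$$\|a+u_l\|\le\Gamma:=\sqrt{\lambda/\alpha}\,(G+R).$$

By Assumption 2, the $e_l$ are martingale differences, hence orthogonal, and $\|e_l\|^2\le C_1\Gamma^2+\nu$. Therefore, for $j\le\tau$,

$$
\|S_j\|\le j\Gamma+\sqrt j\big(\sqrt{C_1}\,\Gamma+\sqrt\nu\big)\le\sqrt j\big(\sqrt\Lambda\,(G+R)+\sqrt\nu\big).
$$

So $W\le\sqrt\Lambda(G+R)+\sqrt\nu$. Multiply by $\sqrt\beta$ and use (6). ∎

**LEMMA 2 (Aggregation).** *We have $\mathbb E\langle g,X_\tau\rangle\ge\eta\tau(G^2-\frac23Gd)$, and $L^2\,\mathbb E|X_j|^2\le\theta(n+r)^2$ for $0\le j\le\tau$.*

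*Proof.* Fix $j$, and put $b^i=\sum_{l<j}\mathbb Eu^i_l$ and $z^i=S^i_j-\mathbb ES^i_j$. Then $S^i_j=j\,\mathbb Ea^i+b^i+z^i$. The vectors $\mathbb Ea^i$ average to $g$ within each group of slots, so (3) becomes

$$
\frac{X_j}{\eta}=jHg+\frac1K\sum_iA_ib^i+\zeta,\qquad \zeta=\frac1K\sum_iA_iz^i.
\tag{10}
$$

By (9), $\|b\|\le d\int_0^\tau\sqrt{l/\tau}\,\mathrm dl=\frac23\tau d$.

The vectors $A_iz^i$ are centered and pairwise orthogonal in expectation. Among public slots, this follows from independence. If $i$ is private, condition on all the other runs: this fixes $P$ and every other summand, and leaves $z^i$ centered. Hence

$$
\mathbb E\zeta=0,\qquad \mathbb E|\zeta|^2\le\frac{\|z\|^2}{K}\le\frac{\|S_j\|^2}{K}\le\frac{\tau W^2}{K}.
$$

For the first claim, take $j=\tau$ in (10), pair with $g$, and apply Cauchy–Schwarz:

$$
\frac{\mathbb E\langle g,X_\tau\rangle}{\eta}=\tau G^2+\frac1K\sum_i\mathbb E\langle A_ig,b^i\rangle\ge\tau G^2-G\|b\|\ge\tau\big(G^2-\tfrac23Gd\big).
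$$

For the second, apply the triangle inequality to (10), using $H^2\preceq H$ and then (6):

$$
L\big(\mathbb E|X_j|^2\big)^{1/2}\le\eta L\Big(\tau G+\tfrac23\tau d+\sqrt{\tau/K}\,W\Big)\le\theta(G+R)+\sqrt\theta\,n\le\sqrt\theta\,(r+n).\qquad∎
$$

### A.4 Two Variants

Neither variant is needed for Theorem 1.

**Larger steps.** Suppose only that $\omega\le1/5$. Both lemmas, (7) and (8) remain valid. Lemma 1 gives $r\le(G+s)/4$ and $R\le(G+5s)/4$. Hence

$$
Q_j\le\frac{11G+3s}{8},\qquad D\ge\tfrac{17}{24}G^2-\tfrac{19}{12}Gs-\tfrac98s^2.
$$

It follows that $Q_j^2-4D\le-0.9G^2+7.4Gs+4.7s^2\le20s^2$. Summing as before proves Remark 3.

**Sampling without replacement.** Suppose the two groups are filled independently, each uniformly without replacement from its own pool. Assume that the runs are independent given the identities, and that the two averaging properties of Section 3.1 hold.

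Only the cross terms of $\mathbb E|\zeta|^2$ within a group change. For a pool of $N$ clients, put $f(m)=\mathbb E[z^i\mid m_i=m]$, so that $\sum_m f(m)=0$. Each such cross term equals

$$-\frac{1}{N(N-1)}\sum_m\mathbb E|A_if(m)|^2\le0.$$

So Lemma 2 and Theorem 1 hold unchanged.
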